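# Minimax Offline Reinforcement Learning with Optimized Certainty Equivalents in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-sensitive decisions often have to be learned from logged data, in state spaces too large for tabular methods. We study this problem for optimized certainty equivalents (OCEs) in linear MDPs with dimension $d$, horizon $H$ and finitely many actions. For static OCE under single-policy concentrability $C$, we prove that $\widetilde\Theta(CdH\mathcal V_u/\varepsilon^2)$ trajectories are necessary and sufficient for small $\varepsilon$. This holds for every utility $u$, with an explicit constant $\mathcal V_u$. For CVaR at level $\alpha$ the answer is $CdH^3/(\alpha\varepsilon^2)$, whereas the previous upper bound was $Cd^3H^4/(\alpha^2\varepsilon^2)$. If the data cover only the features of the optimal policy, the cost of CVaR rises from $1/\alpha$ to $1/\alpha^2$, and this is unavoidable. For dynamic OCE we determine the sample complexity up to a polynomial in $H$ and one step of horizon. It is exponential in $H$ for every OCE other than the mean. All algorithms run in polynomial time. The main new tool is a law of total variance that holds with a maximum over risk budgets inside the sum.

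## 1 Introduction

In finance, medicine and control, a policy with a good average return is unacceptable if it occasionally fails badly. Experiments are also hard to justify in these fields, and their state spaces are large. They therefore need reinforcement learning (RL) that is risk-sensitive, offline, and compatible with function approximation.

The OCE of Ben-Tal and Teboulle (2007) covers conditional value-at-risk (CVaR), entropic risk and mean-variance in one formula. It can be applied at each transition (*dynamic* OCE) or once to the return (*static* OCE). Wang et al. (2026) began the offline study of both formulations. In linear MDPs, their static guarantee amounts to $\widetilde O(Cd^3H^4L^2/\varepsilon^2)$ trajectories, where $L$ is the Lipschitz constant of the utility. Their lower bound is tabular, and it matches their upper bounds in neither the horizon nor the utility. This leaves a basic question:

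*How much offline data does a given attitude to risk require when the state space is large?*

There are three obstacles. First, the usual confidence bounds cover a class of value functions, which costs powers of $d$. Second, a sharp dependence on the utility requires variance-weighted regression. The relevant variance depends on a risk budget, and that budget varies with the state and the history. A table estimates each state-action pair separately, but a linear model must share samples among pairs that need different weights. Third, errors in dynamic OCE propagate along a tilted law, which can be far from the law that generated the data.

**Our Contributions.**

- We find the minimax rate of static-OCE RL under concentrability, in all of $C,d,H$, the sample size and the utility (Theorems 4 and 6). The match is up to logarithms after a burn-in. The upper bound without burn-in loses only a factor $\sqrt H$.
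- We show that feature coverage leads to a different utility constant (Theorems 5 and 6). Extrapolating from the data squares the price of CVaR and of mean-variance.
- We characterize dynamic-OCE RL by the second moment of a product of tilts (Theorems 3 and 6). One consequence is that the polynomial-in-$H$ dynamic bounds stated by Wang et al. (2026) cannot hold.
- We prove a maximal law of total variance (Lemma 10) and a leverage bound for ordered families of weights (Lemma 8). Together they remove the second obstacle.

### 1.1 Related Works

For the expected return, tabular offline RL under single-policy concentrability is well understood (Rashidinejad et al., 2021; Xie et al., 2021; Li et al., 2024). In linear MDPs, Jin et al. (2021) use confidence radii of order $d$. Yin et al. (2022) and Xiong et al. (2023) reach $\sqrt d$ with variance weights, assuming uniform coverage. Zanette et al. (2021) avoid pointwise bonuses through an actor-critic method. Our radii are polylogarithmic in the number of actions, so our results do not address exponentially large action sets.

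In online tabular RL, Wang et al. (2023) and Chen (2026) obtain the optimal $1/\alpha$ dependence for static CVaR. Du et al. (2023) prove an exponential lower bound for iterated CVaR, and Xu et al. (2023) introduce the change of measure that we call a tilt. Mortensen and Talebi (2026) study recursive OCE with a generative model. Offline, entropic risk is treated by Zhang et al. (2024) in linear MDPs and by Bahrami et al. (2026) in discounted MDPs. The closest work is Wang et al. (2026).

We borrow several tools:

- budget augmentation (Bäuerle and Ott, 2011) and the ordinary law of total variance (Azar et al., 2013);
- variance weights (Zhou et al., 2021) and per-action confidence bounds from independent samples (Auer, 2002);
- domination of low-rank kernels by one measure (Awerbuch and Kleinberg, 2008; Xie et al., 2023);
- the determinant argument for online leverage scores (Cohen et al., 2016);
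- reference values with truncated updates (Xie et al., 2021; Jin et al., 2024).

## 2 Problem Setup

### 2.1 Offline Reinforcement Learning

An episode has steps $h=0,\dots,H$, with $H\ge2$, and starts at a fixed state $s_0$. The state space is finite but arbitrarily large. There are $A$ actions, and $x=(s,a)$ denotes a state-action pair. Rewards $r_h(x)\in[0,1]$ are known, with $r_0=0$. Appendix A.5 treats unknown linear rewards. Write $R_h=\sum_{t\le h}r_t(x_t)$ and $R=R_H$.

Transitions are linear in a known feature map $\phi(x)\in\mathbb R^d$:
$$P_h(s'\mid x)=\phi(x)^\top\mu_h(s'),\qquad h<H .$$
No norm or eigenvalue conditions are imposed. We write $P_hf(x)$ and $\mathrm{Var}_x f$ for the mean and variance of $f(s')$ under $P_h(\cdot\mid x)$.

The data are $K$ independent trajectories of an unknown policy $\mathrm b$. For a possibly history-dependent policy $\pi$, let $\rho_h^\pi$ be the law of $x_h$ and let $\Sigma^\pi_h=\mathbb E_\pi[\phi(x_h)\phi(x_h)^\top]$.

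**Definition 1 (Coverage).** The *concentrability* $C(\pi)$ is the least $C$ with $\rho_h^\pi\le C\rho^{\mathrm b}_h$ for all $h<H$. The *feature coverage* $\kappa(\pi)\le C(\pi)$ is the least $\kappa$ with $\Sigma_h^\pi\preceq\kappa\Sigma_h^{\mathrm b}$ for all $h<H$. We also let $\ell_{\max}$ be the largest value of $\phi(x)^\top(\Sigma_h^{\mathrm b})^\dagger\phi(x)$ over $h<H$ and $x$ in the support of $\rho_h^{\mathrm b}$.

### 2.2 Optimized Certainty Equivalent

A utility is a concave nondecreasing $u:\mathbb R\to\mathbb R$ with $u(0)=0$ and $1\in\partial u(0)$. Let $L=\max\partial u(-H)$ and
$$\mathrm{OCE}(V)=\max_y\{y+\mathbb E\,u(V-y)\}.$$
The maximum is attained in $[\min V,\max V]$. The OCE is monotone and commutes with adding constants.

For a range $n\ge1$, put
$$g(y)=-u(-y),\qquad k_n(y)=n-y-u(n-y),\qquad y_n^0=\min\{y\in[0,n]:k_n(y)=0\}.$$
The function $g$ is convex and nondecreasing. On $(-\infty,n]$, the function $k_n$ is nonnegative, nonincreasing and 1-Lipschitz. Define
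$$\mathcal V_u(n)=n^2+\max_{0\le y\le n}g(y)k_n(y),\qquad \mathcal B_u(n)=n+g(y_n^0).$$
When $n=H$ we write $k,\mathcal V,\mathcal B$.

| Risk measure | Utility $u(t)$ | Order of $\mathcal V$ | Order of $\mathcal B$ |
|---|---|---|---|
| Mean | $t$ | $H^2$ | $H$ |
| CVaR | $\min(t,0)/\alpha$ | $H^2/\alpha$ | $H/\alpha$ |
| Mean-variance | $t-ct^2$, constant for $t\ge\frac1{2c}$ | $H^2(1+cH)$ | $H(1+cH)$ |
| Entropic, $\eta H\ge1$ | $(1-e^{-\eta t})/\eta$ | $e^{\eta H}/\eta^2$ | $e^{\eta H}/\eta$ |

A *tilt* of a $[0,H]$-valued variable $V$ is a variable $z$ with $\mathbb Ez=1$ and $z\in\partial u(V-y)$, for some $y\in[\min V,\max V]$. Tilts exist by the first-order condition for $y$, and $0\le z\le L$. The supergradient inequality gives, for every $V'$,
$$\mathrm{OCE}(V')\le \mathrm{OCE}(V)+\mathbb E[z(V'-V)].\tag{1}$$

### 2.3 Dynamic-OCE RL

For a Markov policy, let $Q_H^\pi=r_H$ and $Q_h^\pi(x)=r_h(x)+\mathrm{OCE}_{P_h(\cdot|x)}(V^\pi_{h+1})$. Let $V_h^\pi(s)$ be the average of $Q_h^\pi(s,\cdot)$ under $\pi$. The objective is $J^\pi=V_0^\pi(s_0)$, and it has a deterministic maximizer.

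A *chain of depth $n$* is a finite MDP of this form with one action and horizon $n$. Choose a tilt of the next value at each step and state, and let $Z$ be the product of the tilts along the trajectory. Define
$$\mathcal X_u(n)=\sup\mathbb E[Z^2],$$
where the supremum is over chains of depth $n$ and choices of tilts. Write $\mathcal X=\mathcal X_u(H)$.

### 2.4 Static-OCE RL

Here $J^\pi=\mathrm{OCE}_\pi(R)$, and policies may depend on the history. For a fixed threshold $y$, maximizing $\mathbb E\,u(R-y)$ is an MDP in the state and the remaining *budget* $y-R_{h-1}$.

Throughout, $\mathbf E$ averages over the data and $\mathbb E_\pi$ over a fresh trajectory. The symbol $\lesssim$ hides absolute constants and powers of $\log(AdHKL)$. We assume $K\ge3H$, since otherwise the upper bounds are trivial.

## 3 Risk-Sensitive Offline RL with OCE

Let $G=\frac1K\mathbb Z\cap[-H,H]$ be the grid of budgets and let $\delta=1/(9H^2LdAK)$.

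### 3.1 Pessimistic Regression for an Ordered Family

**Algorithm.** The subroutine `LCB` receives $n\le K$ independent step-$h$ transitions $(x_i,s_i')$ and functions $f_b$ indexed by a subset of $G$. Each $f_b$ takes values in a known interval $I_b$ of length at most $B_b$. The numbers $B_b\in[1,2HL]$ are nondecreasing in $b$. Shift $f_b$ so that $I_b$ starts at $0$, and undo the shift in the output.

Let $T=\lceil\log_2K\rceil+1$, and let $N$ be the least odd integer above $32\ln(T|G|(K+1)/\delta)$. Divide the data into $T$ rounds of $N$ batches, each of size $m=\lfloor n/(TN)\rfloor$. Start from $v_b^1\equiv B_b^2$. In round $t$:

1. Each batch computes, with $\phi_i=\phi(x_i)$,
$$\Lambda_b=\sum_i\frac{\phi_i\phi_i^\top}{v_b^t(x_i)},\qquad \gamma_b(x)^2=\phi(x)^\top\Lambda_b^\dagger\phi(x),\qquad m_p(x)=\phi(x)^\top\Lambda_b^\dagger\sum_i\frac{\phi_if_b(s_i')^p}{v_b^t(x_i)}$$
for $p=1,2$. It clips $m_1$ to $[0,B_b]$, and sets $\gamma_b(x)=\infty$ if $\phi(x)$ is outside the range of $\Lambda_b$.
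2. Let $\ell^t_b(x)$ be the median over batches of $m_1-4\gamma_b$. Let $w_b^t(x)$ be the median of $m_2-m_1^2+16B_b\gamma_b$.
3. Set $v_b^{t+1}(x)=\max_{b'\le b}\mathrm{clip}\big(w^t_{b'}(x),[B_{b'}^2/K,B_{b'}^2]\big)$.

The output is $\mathsf L_b(x)=\mathrm{clip}(\max_t\ell_b^t(x),I_b)$.

**Theoretical Result.**

**Lemma 2.** Suppose the $f_b$ are independent of the transitions, and let $\sigma_b(x)^2=\max_{b'\le b}\mathrm{Var}_xf_{b'}$. There are an absolute constant $c\ge1$ and random functions $0\le\bar\xi\le\xi\le1$, with $\xi^2\ge1/K$, such that:

(i) For each fixed $x$, with probability at least $1-\delta$, $\mathsf L_b(x)\le P_hf_b(x)$ for all $b$.

(ii) Surely, for all $x$ and $b$,
$$P_hf_b(x)-\mathsf L_b(x)\le c\min\{\sigma_b(x)\xi(x)+B_b\xi(x)^2,\ B_b\bar\xi(x)\}.$$

(iii) For every policy $\pi$, $\mathbf E\mathbb E_\pi\xi(x_h)^2\lesssim C(\pi)d/n$. If $m\ge8\ell_{\max}\ln K$, then also $\mathbf E\mathbb E_\pi\bar\xi(x_h)^2\lesssim\kappa(\pi)d/n$.

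The key point is that a single width $\xi$ serves all budgets, although each budget uses its own weights.

### 3.2 Dynamic-OCE Pessimistic Value Iteration

**Algorithm 1.** Divide the trajectories into $H$ equal parts and set $\hat q_H=0$. Define $\hat V_h(s)=\max_a\{r_h(x)+\hat q_h(x)\}$. For $h=H-1,\dots,0$:

1. Run `LCB` on the step-$h$ transitions of part $h$. For $b\in G\cap[0,H]$, use $f_b=u(\hat V_{h+1}-b)$, $I_b=[u(-b),u(H-h-b)]$ and $B_b=H+g(b)$.
2. Set $\hat q_h(x)=\max_b\{b+\mathsf L_b(x)\}$, which lies in $[0,H-h]$.

Return the greedy policy $\hat\pi$ and the estimate $\hat J=\hat V_0(s_0)$.

**Theoretical Result.**

**Theorem 3.** For dynamic OCE and every deterministic Markov policy $\pi$,
$$\mathbf E[J^\pi-J^{\hat\pi}]\lesssim H^{5/2}\sqrt{\mathcal X\,C(\pi)d/K}.$$

### 3.3 Static-OCE Pessimistic Value Iteration

**Algorithm 2.** Round the rewards down to multiples of $1/K$. This changes each $J^\pi$ by at most $H/K$. Replace $u(t)$ by $u(\min\{t,H\})$, which changes none of $J^\pi,\mathcal V,\mathcal B$.

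Write $b\ominus r=\max\{b-r,-H\}$ and $B_b=H+g(b)_+$. Divide the trajectories into thirds, and divide the first and last thirds into $H$ equal parts each. Start from $\bar q_H(x,b)=\hat q_H(x,b)=u(-b)$. Define
$$\bar V_h(s,b)=\max_a\bar q_h\big(x,b\ominus r_h(x)\big),$$
and define $\hat V_h$ from $\hat q_h$ in the same way.

1. *Reference pass.* For $h=H-1,\dots,0$, run `LCB` on part $h$ of the first third, with $f_b=\bar V_{h+1}(\cdot,b)$ and $I_b=[u(-b),u(H-h-b)]$. Set
$$\bar q_h(x,b)=\max_{b'\in G}\big\{\mathsf L_{b'}(x)-(g(b)-g(b'))_+\big\}.$$
2. *Correction pass.* For $h=H-1,\dots,0$, obtain $\mathsf L'$ by running `LCB` with the same functions on the whole second third. Obtain $\mathsf L''$ from part $h$ of the last third, with $f_b=(\hat V_{h+1}-\bar V_{h+1})(\cdot,b)$, interval $[0,1]$ and range bound $1$. Set
$$\hat q_h(x,b)=\mathrm{clip}\big(\mathsf L_b'(x)+\mathsf L''_b(x),\ [\bar q_h(x,b),\bar q_h(x,b)+1]\big).$$
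3. Let $\hat y$ attain $\hat J=\max_{y\in G}\{y+\hat V_0(s_0,y)\}$. Return the policy $\hat\pi$ that starts with budget $\hat y$ and acts greedily.

Both algorithms evaluate their value functions on demand from stored matrices. They run in time polynomial in $d,A,H,K,\log L$, given evaluations of $u$.

**Theoretical Result.**

**Theorem 4.** For static OCE, every policy $\pi$ and $C=C(\pi)$,
$$\mathbf E[J^\pi-J^{\hat\pi}]\lesssim\min\left\{\sqrt{\frac{\mathcal V\,CdH}{K}}+\frac{\mathcal B^2CdH^3}{K},\ \ \sqrt{\frac{\mathcal V\,CdH^2}{K}}\right\}.$$

**Theorem 5.** Suppose every batch has size at least $8\ell_{\max}\ln K$, which requires only $K\ge\widetilde O(H\ell_{\max})$. Then for every $\pi$ and $\kappa=\kappa(\pi)$, the same algorithm satisfies
$$\mathbf E[J^\pi-J^{\hat\pi}]\lesssim\mathcal BH\sqrt{\frac{\kappa d}K}+\frac{\mathcal B^2\kappa dH^3}{K}.$$

The algorithms need no knowledge of $C$ or $\kappa$.

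## 4 Information-Theoretic Lower Bounds

For a class of instances, the *minimax risk* is the infimum over algorithms of the worst-case value of $\mathbf E[J^{\pi^*}-J^{\hat\pi}]$. Here $\pi^*$ is an optimal policy.

**Theorem 6.** Let $A\ge5$, $d\ge8$, $C\ge2$ and $\kappa\ge12$. There is an absolute constant $c_0>0$ for which the following hold, even with known linear rewards.

(a) *Dynamic OCE, $C(\pi^*)\le C$.* Take a chain of depth $H-1$ with at most $w$ states per step, and a tilt product $Z$ that is a function of the last state. Let $X=\mathbb EZ^2$. If $d\ge8(w+1)$ and $K\ge2Cd\,\mathcal B_u(1)^2\max Z^2/(\mathcal V_u(1)X)$, the minimax risk is at least
$$c_0\sqrt{X\,\mathcal V_u(1)\,Cd/K}.$$

(b) *Static OCE, $C(\pi^*)\le C$.* If $K\ge CdH\mathcal B^2/\mathcal V$, the minimax risk is at least
$$c_0\sqrt{\mathcal V\,CdH/K}.$$

(c) *Static OCE, $\kappa(\pi^*)\le\kappa$ and $\ell_{\max}\le3Hd$.* For all sufficiently large $K$, the minimax risk is at least
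$$c_0\max_{1\le n<H}n\,\mathcal B_u(H-n)\sqrt{\kappa d/K}.$$

Any chain can be unfolded into a tree, whose last state determines $Z$. So in (a) we can take $X\ge\mathcal X_u(H-1)/2$ once $d$ and $K$ are large. Up to logarithms, the dynamic sample complexity then lies between $Cd\,\mathcal X_u(H-1)/\varepsilon^2$ and $H^5Cd\,\mathcal X_u(H)/\varepsilon^2$.

**Proposition 7.** For CVaR, $\mathcal X_u(n)=\alpha^{-n}$, and (a) applies with $w=2$ and $X=\alpha^{-(H-1)}$. For every utility whose OCE is not the mean, there is $c_u>0$ such that, for large $H$, (a) applies with $w\le2(H+1)$ and $X\ge e^{c_uH}$.

These bounds have three consequences.

- **Static OCE is settled for every utility.** Part (b) matches Theorem 4 up to logarithms once $K\ge CdH^5\mathcal B^4/\mathcal V$. Throughout the range of (b), the gap is at most a further factor $\sqrt H$.
- **The notion of coverage changes the price of risk.** Part (c) with $n=\lfloor H/2\rfloor$ matches Theorem 5 for the mean, CVaR and mean-variance. For entropic risk with $1/H\le\eta\le1$, it matches up to a factor $\log L$. CVaR thus needs $\widetilde\Theta(CdH^3/(\alpha\varepsilon^2))$ trajectories under concentrability, but $\widetilde\Theta(\kappa dH^4/(\alpha^2\varepsilon^2))$ under feature coverage. With one-hot features the two notions of coverage coincide, so tabular MDPs do not show this gap.
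- **Dynamic OCE is exponentially harder than previously stated.** Iterated CVaR needs $Cd\,\alpha^{-H}/\varepsilon^2$ trajectories, up to $H^5$ and logarithms. The hard instances are tabular. With $\alpha=1/2$, $C=2$ and $d=24$, they force constant error at $K\asymp2^H$. This contradicts both dynamic upper bounds of Wang et al. (2026), whose proof uses (1) without the tilt.

## 5 Theoretical Analysis

### 5.1 Analysis of the Upper Bounds

Lemma 2 guarantees pessimism only at a fixed pair. This suffices, because all transitions at one step are dominated by a single measure of mass at most $d$. No policy, however it depends on the data, can steer into the rare states where pessimism fails.

Ordering the weights by budget keeps the width small, but it replaces the variance at the current budget by the largest variance at any lower budget. For dynamic OCE these are equal. For static OCE they differ, and the maximizing budget can change at each step.

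Lemma 10 controls the sum of these maxima. It decomposes the value function into increments between budgets. An increment over $[y,z]$ has range $g(z)-g(y)$, and its total drift is governed by $k(y)$. The product of these two quantities is the source of $\mathcal V$.

### 5.2 Analysis of the Lower Bounds

Each construction hides independent signs in the transitions. Under concentrability, a rare outcome is equally rare in the data, so its probability is estimated with small variance. Under feature coverage, the data can reveal that probability only through noisy probes that the optimal policy never uses. The learner then pays the steepest slope $\mathcal B$ of the objective.

## 6 Conclusion

Under concentrability, one explicit functional of the utility determines the cost of static OCE in linear MDPs. Feature coverage can square the price of risk, and recursive application makes it exponential in the horizon. Three questions remain open: removing the burn-in in Theorem 4, closing the horizon gap for dynamic OCE, and matching Theorem 5 for every utility.

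## Appendix A. Proofs for Section 3

### A.1 Lemmas for the Regression Step

**Lemma 8.** Let $\phi_1,\dots,\phi_n\in\mathbb R^d$ have weights $\omega_{i,b}\in[\omega,\varrho\omega]$ that are nonincreasing in $b$. The leverages $\lambda_{i,b}=\omega_{i,b}\phi_i^\top(\sum_j\omega_{j,b}\phi_j\phi_j^\top)^\dagger\phi_i$ satisfy
$$\sum_i\max_b\lambda_{i,b}\le2d(1+2\ln\varrho).$$

*Proof.* Work in the span of the vectors. Round each weight down to the form $\omega2^j$. The original leverages are at most twice the new ones. By monotonicity, the rounded weight vectors lie on one path that starts at $(\omega,\dots,\omega)$ and doubles one weight at a time.

The initial leverages sum to at most $d$. A leverage can increase only when its own weight doubles. If it equals $\lambda$ just before, it becomes $2\lambda/(1+\lambda)\le2\ln(1+\lambda)$, and the determinant is multiplied by $1+\lambda$. The log-determinant grows by at most $d\ln\varrho$ in total. So the maxima along the path sum to at most $d+2d\ln\varrho$. ∎

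*Proof of Lemma 2.* **Validity.** Call a batch *good* at $(x,b)$ if
$$|m_1-P_hf_b(x)|\le4\gamma_b(x)\quad\text{and}\quad|m_2-P_hf_b^2(x)|\le8B_b\gamma_b(x).$$
For a good batch, the two quantities in step 2 lie in
$$[P_hf_b-8\gamma_b,\ P_hf_b]\quad\text{and}\quad[\mathrm{Var}_xf_b,\ \mathrm{Var}_xf_b+32B_b\gamma_b].\tag{2}$$

Condition on all design points $x_i$ and on the rounds before $t$. Suppose $v_b^t(x_i)\ge\mathrm{Var}_{x_i}f_b$ at the design points of round $t$. If $\gamma_b(x)<\infty$, the unclipped estimates are unbiased, with variances at most $\gamma_b^2$ and $4B_b^2\gamma_b^2$. By Chebyshev's inequality, the batches are independently good with probability at least $7/8$. By Hoeffding's inequality, fewer than $N/4$ are bad, except with probability $e^{-N/32}$. In that case (2) gives $\ell_b^t\le P_hf_b$ and $v_b^{t+1}\ge\mathrm{Var}_xf_b$ at $x$.

Apply this at the given $x$ and at the design points of later rounds. By induction on $t$ and a union bound, there is an event $\mathcal E(x)$ of probability at least $1-\delta$ on which fewer than $N/4$ batches are bad at $(x,b)$, for every $t$ and $b$. This proves (i).

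**Accuracy.** For batch $j$ of round $t$, define
$$e_{tj}(x)^2=\min\Big\{1,\max_b\frac{\gamma_b(x)^2}{v_b^t(x)}\Big\},\qquad e_t^2=\frac1N\sum_je_{tj}^2 .$$
At most $N/4$ batches have $e_{tj}>2e_t$. So if $\mathcal E(x)$ holds and $e_t<1/2$, more than half the batches are good and have $\gamma_b\le2e_t\sqrt{v_b^t}$. By (2),
$$P_hf_b-\ell_b^t\le16e_t\sqrt{v_b^t},\qquad w_b^t\le\mathrm{Var}_xf_b+64B_be_t\sqrt{v_b^t}.\tag{3}$$
Since $v_b^t$ and $B_b$ are nondecreasing in $b$, the AM–GM inequality gives
$$v_b^{t+1}\le\sigma_b^2+\tfrac12v_b^t+B_b^2\big(1/K+2048\,e_t^2\big).$$
This is trivially true when $e_t\ge1/2$.

On $\mathcal E(x)$, set $\xi^2=\min\{1,1/K+\sum_te_t^2\}$ and $\bar\xi=e_1$. Off $\mathcal E(x)$, set both to $1$. Iterating the last display gives $v_b^T\le2\sigma_b^2+O(B_b^2\xi^2)$. Now (ii) follows from (3) with $t=T$ and $t=1$. In the cases where (3) is unavailable, use the trivial error bound $B_b$.

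**Width.** Given the earlier rounds, a fresh $x\sim\rho_h^{\mathrm b}$ is exchangeable with the $m$ design points of a batch. Add $x$ to that batch, with weight $1/v_b^t(x)$. Its leverage is $\zeta/(1+\zeta)$, where $\zeta=\gamma_b(x)^2/v_b^t(x)\in[0,\infty]$. This is at least $\frac12\min\{1,\zeta\}$. Lemma 8 with $\varrho=4H^2L^2K$ gives
$$\mathbf E\,\mathbb E_{x\sim\rho_h^{\mathrm b}}\,e_{tj}(x)^2\le\frac{4d(1+2\ln\varrho)}{m+1}.$$
Averaging over $j$, summing over $t$ and changing measure gives the first part of (iii).

In round 1 the weights are constant, so $e_{1j}^2$ involves only $\sum_i\phi_i\phi_i^\top$. By Lemma 13, this matrix dominates $\frac m2\Sigma_h^{\mathrm b}$ except with probability $de^{-m/(8\ell_{\max})}\le d/K$. Hence $\mathbf E\mathbb E_\pi e_{1j}^2\le2\kappa(\pi)d/m+d/K$. Finally $\kappa(\pi)\ge1$, because the constant function is linear in $\phi$. This gives the second part. ∎

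In both algorithms, each call of `LCB` uses data independent of its functions, so Lemma 2 applies.

We record two properties of Algorithm 2. For $b\le b'$,
$$0\le\bar V_h(s,b)-\bar V_h(s,b')\le g(b')-g(b),\qquad u(-b)\le\bar V_h(s,b)\le u(H-h+1-b).\tag{4}$$
Each function of $b$ in the maximum defining $\bar q_h$ has the first property. Maxima preserve it, and so does the shift $b\mapsto b\ominus r$, by convexity of $g$. The map $b\mapsto u(H-h-b)$ also has the first property. Therefore $\mathsf L_b\le\bar q_h(\cdot,b)\le u(H-h-b)$, which gives the second.

**Lemma 9.** For both algorithms, $\mathbf E(\hat J-J^{\hat\pi})_+\le1/K$.

*Proof.* Choose pairs $x^1,x^2,\dots$ whose features form a basis of maximal volume in the span of all features. By Cramer's rule, every $\phi(x)$ has coefficients in $[-1,1]$ in this basis. Hence
$$P_h(\cdot\mid x)\le\nu_h:=\sum_jP_h(\cdot\mid x^j),$$
where $\nu_h$ is a nonrandom measure of mass at most $d$.

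Let $\mathcal U_h$ be the set of states at which the inequality in Lemma 2(i) fails, for some action and some call at step $h$. Put
$$\Theta=\mathbf 1\{s_0\in\mathcal U_0\}+\sum_{1\le h<H}\nu_{h-1}(\mathcal U_h).$$
Then $\mathbf E\Theta\le3HdA\delta$. It suffices to show $\hat J-J^{\hat\pi}\le3HL\Theta$.

*Dynamic.* Outside $\mathcal U_h$ we have $\hat q_h\le\mathrm{OCE}(\hat V_{h+1})$. Let $D_h$ be the maximum of $(\hat V_h-V_h^{\hat\pi})_+$ outside $\mathcal U_h$, with $\mathcal U_H=\emptyset$ and $D_H=0$. By (1), $D_h\le D_{h+1}+LH\nu_h(\mathcal U_{h+1})$. Summing proves the claim.

*Static.* Outside $\mathcal U_h$, (4) gives $\bar q_h\le P_h\bar V_{h+1}\le P_h\hat V_{h+1}$. Also $\mathsf L'+\mathsf L''\le P_h\hat V_{h+1}$ there, so $\hat q_h\le P_h\hat V_{h+1}$. On $\mathcal U_h$, the excess is at most $3HL$. Telescoping along $\hat\pi$ gives
$$\hat J\le\hat y+\mathbb E_{\hat\pi}u(R-\hat y)+3HL\Theta\le J^{\hat\pi}+3HL\Theta.\qquad∎$$

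It remains to bound $\mathbf E(J^\pi-\hat J)_+$. In the next three subsections we fix the data, and average only at the end.

### A.2 Proof of Theorem 3

**Step 1: the estimate is the OCE of a nearby law.** Fix $h$ and $x$. Write $P=P_h(\cdot\mid x)$, $V=\hat V_{h+1}$ and $\omega=c\,\xi(x)$. Add a state $\dagger$ with $V(\dagger)=0$. Let
$$\Delta(P,Q)=\sum_{s'}\frac{(P(s')-Q(s'))^2}{P(s')+Q(s')},$$
which is convex in $Q$. We claim that some law $Q$ satisfies
$$\Delta(P,Q)\le5\omega^2,\qquad\hat q_h(x)\ge\mathrm{OCE}_Q(V)-5H\omega^2.\tag{5}$$

Fix a grid point $b$, and write $f=u(V-b)$ and $B=B_b$. By concavity, $|u(v-b)-u(v'-b)|$ is nondecreasing in $b$. So $\sigma=\sigma_b(x)$ is exactly the standard deviation of $f$.

Let $P'=P\cdot(1-\omega(f-Pf)/\sigma)$ if $\sigma\ge B\omega$, and let $P'=P$ otherwise. In both cases $\Delta(P,P')\le\omega^2$, and Lemma 2(ii) gives $\mathsf L_b\ge P'f-2B\omega^2$. Put
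$$Q_b=(1-p)P'+p\,\delta_\dagger,\qquad p=\min\{1,2\omega^2\}.$$
By convexity, $\Delta(P,Q_b)\le5\omega^2$.

If $b+Q_bf\le0$, then $\hat q_h\ge b+Q_bf$. Otherwise $p<1$ and $P'f>-b$, so
$$P'f-Q_bf=2\omega^2\big(P'f+g(b)\big)\ge2\omega^2(B-2H).$$
In either case, $\hat q_h\ge b+Q_bf-4H\omega^2$.

Rounding an arbitrary $b\in[0,H]$ down to the grid loses at most $1/K\le\omega^2$. The function $b+\mathbb E_Qu(V-b)$ is concave in $b$ and linear in $Q$. Lemma 14 on the ball $\{\Delta(P,Q)\le5\omega^2\}$ now gives (5).

**Step 2: propagation.** For $q:\mathcal S\to[0,H-h]$, let $\Phi_h(q)$ be the initial value of the process that follows $\pi$ until step $h$ and then has value $r_h+q(s_h)$. Evaluate all pairs at the action of $\pi$, and put $q_h=\mathrm{OCE}_{P_h}(\hat V_{h+1})$. By monotonicity, $\Phi_{h+1}(\hat q_{h+1})\le\Phi_h(q_h)$. Therefore
$$J^\pi-\hat J\le\sum_{h<H}\big[\Phi_h(q_h)-\Phi_h(\hat q_h)\big].\tag{6}$$
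Iterating (1), the tilt product $Z^q$ over the first $h$ transitions satisfies
$$\Phi_h(q')\le\Phi_h(q)+\mathbb E_\pi\big[Z^q\,(q'-q)(s_h)\big].\tag{7}$$
Any value in $[0,H-h]$ can be produced by a deterministic continuation, so $\mathbb E_\pi(Z^q)^2\le\mathcal X$.

At each state, take $Q$ from (5). Let $P^t=(1-t)P+tQ$ and $q^t=\mathrm{OCE}_{P^t}(V)$. Let $z^t$ be a tilt of $V$ under $P^t$, with threshold $y^t$. The maps $t\mapsto q^t$ and $t\mapsto\Phi_h(q^t)$ are Lipschitz. At almost every $t$, the envelope formula and (7) give
$$\dot q^t=(Q-P)\,u(V-y^t),\qquad\tfrac d{dt}\Phi_h(q^t)=\mathbb E_\pi[Z^{q^t}\dot q^t].$$
Concavity gives $|u(V-y^t)|\le H\max\{z^t,1\}$. Also $P^t\ge\min\{t,1-t\}(P+Q)$. By Cauchy–Schwarz,
$$|\dot q^t|\le\sqrt2\,H\,\|z^t\|_{L^2(P^t)}\sqrt{5\omega^2/\min\{t,1-t\}}.$$

Append the transition $P^t$ at step $h$, followed by deterministic continuations with values $V$. The result is a chain of depth $H$, so
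$$\mathbb E_\pi\big[(Z^{q^t})^2\|z^t\|^2_{L^2(P^t)}\big]\le\mathcal X.$$
Apply Cauchy–Schwarz again and integrate over $t$. This yields
$$\Phi_h(q^0)-\Phi_h(q^1)\lesssim H\sqrt{\mathcal X\,\mathbb E_\pi\xi(x_h)^2}.$$
By (5) and (7) with $q=\hat q_h$, the same bound holds for $\Phi_h(q^1)-\Phi_h(\hat q_h)$.

Lemma 2(iii) gives $\mathbf E\mathbb E_\pi\xi(x_h)^2\lesssim C(\pi)dH/K$. Summing (6) and adding Lemma 9 completes the proof. ∎

### A.3 Lemmas for Theorems 4 and 5

Fix $\pi$. Let $F(y)=y+\mathbb E_\pi u(R-y)$, and let $y^*$ be its smallest maximizer in $[0,H]$. For $y\le z\le H$, concavity and $R\le H$ give
$$F(z)-F(y)\le k(y)-k(z).\tag{8}$$
Hence $y^*\le y_H^0$, and $J^\pi-F(y)\le k(y)$ for $y\le y^*$. Also $F$ is nondecreasing up to $y^*$.

Let $\bar J=\max_{y\in G}\{y+\bar V_0(s_0,y)\}$, so that $0\le\bar J\le\hat J$. We may assume $\bar J\le J^\pi$, since otherwise $(J^\pi-\hat J)_+=0$.

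Fix $\beta\in G\cap[0,y^*]$ and let $B=B_\beta$. Write $\mathbb E_h$ and $\mathrm{Var}_h$ for conditioning on the history through $x_h$. For grid points $y\le\beta$, define
$$M_h^y=\bar V_h(s_h,y\ominus R_{h-1}),\qquad M^y_{H+1}=u(R-y),\qquad\sigma_h^2=\max_{y\le\beta}\mathrm{Var}_hM_{h+1}^y,$$
with $R_{-1}=0$. Let $\xi_h,\bar\xi_h$ be the widths of the reference pass at $x_h$, and put
$$\Gamma_h=c\min\{\sigma_h\xi_h+B\xi_h^2,\ B\bar\xi_h\},\qquad\Gamma_H=0,\qquad\Gamma=\mathbb E_\pi\sum_h\Gamma_h.$$
As $y$ varies, $y\ominus R_h$ runs over all grid points up to $\beta\ominus R_h$. So Lemma 2(ii) gives, for all $y\le\beta$,
$$M_h^y\ge\bar q_h(x_h,y\ominus R_h)\ge\mathbb E_hM_{h+1}^y-\Gamma_h.\tag{9}$$

**Lemma 10 (Maximal law of total variance).**
$$\mathbb E_\pi\sum_{h<H}\max_{y\le\beta}\mathrm{Var}_hM_{h+1}^y\ \le\ O(\log^3(HK))\,\big(\mathcal V+B(\Gamma+1/K)\big).$$

*Proof.* Put $\tilde k=k+\Gamma+1/K$.

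**Drift.** Let $D_h^y=M_h^y-\mathbb E_hM_{h+1}^y$ for $0\le h\le H$. By telescoping,
$$\mathbb E_\pi\sum_hD_h^y=y+\bar V_0(s_0,y)-F(y)\le\bar J-F(y)\le k(y).$$
Since $D_h^y\ge-\Gamma_h$ by (9), it follows that $\mathbb E_\pi\sum_h|D_h^y|\le2\tilde k(y)$.

**One increment.** Take grid points $y<z\le\beta$. Let $w=g(z)-g(y)$ and
$$Y_h=M_h^y-M_h^z-\big(u(H-y)-u(H-z)\big).$$
The subtracted constant lies in $[0,w]$. By (4) and convexity of $g$, so does $M_h^y-M_h^z$. Thus $|Y_h|\le w$. Concavity gives $Y_{H+1}\ge0$, and
$$\mathbb E_\pi Y_{H+1}=k(y)-k(z)-\big(F(z)-F(y)\big)\le k(y).$$
Therefore
$$\begin{aligned}\mathbb E_\pi\sum_h\mathrm{Var}_hY_{h+1}&=\mathbb E_\pi Y_{H+1}^2-Y_0^2+\mathbb E_\pi\sum_h\big(Y_h^2-(\mathbb E_hY_{h+1})^2\big)\\&\le wk(y)+2w\,\mathbb E_\pi\sum_h\big(|D_h^y|+|D_h^z|\big)\\&\le9\,\big(g(z)-g(y)\big)\,\tilde k(y).\end{aligned}\tag{10}$$

**Blocks.** Set $z_0=-H$. Let $z_{i+1}$ be the first grid point after $z_i$ at which $\tilde k\le\tilde k(z_i)/2$, or $\beta$ if that comes first. This divides $[-H,\beta]$ into $O(\log(HK))$ blocks. Since $k$ is 1-Lipschitz and $\tilde k\ge1/K$, we have $\tilde k(z_i)\le4\tilde k(z_{i+1})$.

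Note that $g\ge-H$, and that $B_zk(z)\le2\mathcal V$ for all $z\in G$. So over any partition of a block into grid intervals, the bounds (10) sum to at most
$$9B_{z_{i+1}}\tilde k(z_i)\le36B_{z_{i+1}}\tilde k(z_{i+1})\le72\big(\mathcal V+B(\Gamma+1/K)\big).\tag{11}$$

**Chaining.** Bisect each block repeatedly down to the grid, and let $\mathcal I$ contain all the resulting intervals. Then $\mathcal I$ consists of $O(\log^2(HK))$ partitions of blocks. Each $[-H,y]$ is a union of $O(\log(HK))$ non-overlapping members of $\mathcal I$. By (4), $M^{-H}_h=u(H)$ is constant. Cauchy–Schwarz therefore gives
$$\max_{y\le\beta}\mathrm{Var}_hM_{h+1}^y\le O(\log(HK))\sum_{[y,z]\in\mathcal I}\mathrm{Var}_h\big(M_{h+1}^y-M_{h+1}^z\big).$$
Sum over $h$, take expectations and apply (11). ∎

### A.4 Proof of Theorems 4 and 5

**The reference pass.** Let $\lambda=\mathbb E_\pi\sum_{h<H}\xi_h^2\ge1/K$. By Cauchy–Schwarz and Lemma 10,
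$$\Gamma\lesssim\sqrt{\lambda(\mathcal V+B\Gamma+B/K)}+B\lambda,\qquad\text{hence}\qquad\Gamma\lesssim\sqrt{\mathcal V\lambda}+B\lambda.\tag{12}$$
Telescoping (9) at $y=\beta$ gives $J^\pi-\bar J\le J^\pi-F(\beta)+\Gamma$.

These inequalities hold for fixed data, so $\beta$ may depend on the data. Take the largest grid point $\beta\in[0,y^*]$ with $g(\beta)\le\sqrt{\mathcal V/\lambda}$. There are two cases:

- If $\beta+1/K>y^*$, then (8) gives $J^\pi-F(\beta)\le1/K$.
- Otherwise $g(\beta+1/K)>\sqrt{\mathcal V/\lambda}$. The definition of $\mathcal V$ then gives $J^\pi-F(\beta)\le k(\beta)\le\sqrt{\mathcal V\lambda}+1/K$.

If $\lambda\le1$, then $B\lambda\le2\sqrt{\mathcal V\lambda}$. If $\lambda>1$, then $J^\pi-\bar J\le H\le\sqrt{\mathcal V\lambda}$. In all cases,
$$J^\pi-\hat J\lesssim\sqrt{\mathcal V\lambda}.$$
Lemma 2(iii) gives $\mathbf E\lambda\lesssim CdH^2/K$. With Jensen's inequality and Lemma 9, this proves the second bound of Theorem 4.

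**The correction pass.** Now let $\beta$ be the largest grid point in $[0,y^*]$. Then $B\le\mathcal B$ and $J^\pi-F(\beta)\le1/K$. Evaluate $\bar q_h$ and $\hat q_h$ at $(x_h,\beta\ominus R_h)$, and let $U_h=\mathbb E_hu(R-\beta)$. By (9),
$$U_h-\bar q_h\le\mathbb E_h\sum_{t\ge h}\Gamma_t.\tag{13}$$

Let $\xi',\bar\xi'$ be the widths of $\mathsf L'$, and let $\bar\xi''$ be the second width of $\mathsf L''$. Define $\Gamma'_h$ like $\Gamma_h$, using $\xi',\bar\xi'$. At each step $h<H$, either $\hat q_h=\bar q_h+1$, or
$$\hat q_h\ge\mathsf L'+\mathsf L''\ge\mathbb E_h\hat q_{h+1}-\Gamma_h'-c\bar\xi_h''.$$
Let $\tau$ be the first step at which $\hat q_h=\bar q_h+1$, with $\tau=H$ if there is none. Since $\hat q_H=U_H$, (13) gives
$$\mathbb E_\pi(U_\tau-\hat q_\tau)\le\mathbb E_\pi\Big(\sum_t\Gamma_t-1\Big)_+\le\mathbb E_\pi\Big(\sum_t\Gamma_t\Big)^2\le c^2\mathcal B^2H\,\mathbb E_\pi\sum_t\bar\xi_t^2.$$
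Telescoping up to $\tau$ yields
$$J^\pi-\hat J\lesssim\frac1K+\mathbb E_\pi\sum_h\Gamma_h'+\mathbb E_\pi\sum_h\bar\xi''_h+\mathcal B^2H\,\mathbb E_\pi\sum_h\bar\xi_h^2.\tag{14}$$

*Concentrability.* Let $\lambda'=\mathbb E_\pi\sum_h(\xi_h')^2$. The whole second third is used at each step, so $\mathbf E\lambda'\lesssim CdH/K$. By (12) and Lemma 10, $\mathbb E_\pi\sum_h\sigma_h^2\lesssim\mathcal V+\mathcal B^2\lambda$. Hence
$$\mathbb E_\pi\sum_h\Gamma_h'\lesssim\sqrt{\mathcal V\lambda'}+\mathcal B(\lambda+\lambda').$$
The last two terms of (14) have means $\lesssim H\sqrt{CdH/K}$ and $\lesssim\mathcal B^2CdH^3/K$. Since $H^2\le\mathcal V$, this proves the first bound of Theorem 4.

*Feature coverage.* Use $\Gamma_h'\le c\mathcal B\bar\xi_h'$ and the second part of Lemma 2(iii). Up to logarithms, the three sums in (14) contribute $\mathcal BH\sqrt{\kappa d/K}$, $H\sqrt{\kappa dH/K}$ and $\mathcal B^2\kappa dH^3/K$. Since $H\le\mathcal B$, Theorem 5 follows. ∎

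### A.5 Unknown Linear Rewards

Suppose the rewards are unknown, deterministic and linear in $\phi$, as in Wang et al. (2026). Extend Definition 1 to $h=H$, and hold out a quarter of the data. Run the algorithms with a reward $\tilde r_h\le r_h$ that equals $r_h$ on the span of the held-out step-$h$ features and is zero elsewhere.

Let $q$ be the probability that $\pi$ leaves these spans. Among any set of vectors, at most $d$ lie outside the span of the others. Exchangeability therefore gives $\mathbf Eq=O(CdH/K)$. Under the hypothesis of Theorem 5, Lemma 13 gives $\mathbf Eq\le Hd/K$.

In the static case, $\pi$ loses at most $J^\pi-F(y)+qB_y$ for any $y\in[0,y^*]$. This is at most $q\mathcal B$ at $y=y^*$. It is $O(\sqrt{\mathcal Vq})$ at the largest $y\le y^*$ with $g(y)\le\sqrt{\mathcal V/q}$. In the dynamic case, (1) bounds the loss by $H\sqrt{\mathcal Xq}$. So Theorems 3–5 remain valid.

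## Appendix B. Proofs for Section 4

### B.1 Lemmas for Theorem 6

Consider a payoff that is $0$ with probability $p$ and $n$ otherwise. Its OCE is $n-\chi_n(p)$, where
$$\chi_n(p)=\min_{0\le y\le n}\{k_n(y)+pW_n(y)\},\qquad W_n(y)=u(n-y)+g(y).$$
The function $W_n$ is nondecreasing, so there is a minimizer $y_p\le y_n^0$. The function $\chi_n$ is concave, with $\chi_n(0)=0$ and $\chi_n(1)=n$. It has supergradient $W_n(y_p)\le\mathcal B_u(n)$ at $p$.

**Lemma 11.** We have $\chi_n'(0+)\ge\mathcal B_u(n)/2$. Moreover, some $p\in(0,1]$ satisfies $pW_n(y_p)^2\ge\mathcal V_u(n)/9$, and hence $p\ge\mathcal V_u(n)/(9\mathcal B_u(n)^2)$.

*Proof.* At $p=0$ the minimizers are the zeros of $k_n$. Therefore
$$\chi_n'(0+)=W_n(y_n^0)=n-y_n^0+g(y_n^0)\ge\max\{n,g(y_n^0)\}.$$

Let $S=\sup_ppW_n(y_p)^2$. Integrating the derivative gives $\chi_n(p)\le2\sqrt{Sp}$. Taking $p=1$ shows $S\ge n^2/4$.

Suppose $0<k_n(y)\le g(y)$, and take $p=k_n(y)/g(y)$. Monotonicity of $k_n$ and $W_n$ gives $\chi_n(p)\ge\min\{k_n(y),pW_n(y)\}=k_n(y)$. So $S\ge g(y)k_n(y)/4$. For every other $y$, we have $g(y)k_n(y)\le n^2$. Thus $S\ge\mathcal V_u(n)/8$. ∎

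**Lemma 12.** Index instances by a uniformly random sign vector $\theta$. Suppose that flipping one sign changes the law of the data by a KL divergence of at most $1/2$. Then any guess of a sign is wrong with probability at least $1/4$.

*Proof.* Condition on the other signs. By Pinsker's inequality, the two laws are within total variation $1/2$. ∎

Below, each sign affects one *cell*, meaning one state at one step. The divergence is the expected number of informative visits times the divergence per visit. For Bernoulli laws we use $\mathrm{KL}(p\|q)\le(p-q)^2/(q(1-q))$.

In parts (a) and (b), the actions at a cell are $+1,-1,0$. The behavior policy plays each of $\pm1$ with probability $1/C$, and $\pi^*$ plays the cell's sign. Outside the cells, the action is irrelevant and both policies play $+1$. Features are one-hot, with separate coordinates for different actions only at the states that carry cells. Spare actions duplicate action $0$.

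### B.2 Proof of Theorem 6

**Part (a).** Apply Lemma 11 with $n=1$, call the resulting probability $2p$, and write $W=W_1(y_{2p})$. Then $p\le1/2$ and $pW^2\ge\mathcal V_u(1)/18$.

Let the last state $s$ of the chain have probability $\rho_s$ and tilt product $Z_s$. Put $m=\lfloor(d-4w-2)/3\rfloor\ge d/6$. Split $s$ into $\max\{1,\lceil m\rho_sZ_s^2/X\rceil\}$ equally likely copies, each of which is a cell.

From a copy, the last transition leads to a state with reward $0$ or a state with reward $1$. The probability of reward $0$ is $p$ if the action equals the cell's sign. Otherwise it is $p(1+\Delta_s)$, where
$$\Delta_s=Z_s\sqrt{Cm/(16KpX)}\le\tfrac12 .$$
The dimension is at most $w+3(m+w)+2\le d$, and $C(\pi^*)\le C$. Each informative visit contributes divergence at most $4p\Delta_s^2$. By the choice of the number of copies, Lemma 12 applies.

The optimal values are those of the chain plus a constant, so the chain's tilts remain tilts. A wrong action loses $\chi_1(p+p\Delta_s)-\chi_1(p)\ge p\Delta_sW$. Iterating (1) at the optimal values, the average suboptimality is at least
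$$\frac14\sum_s\rho_sZ_s\,p\Delta_sW=\frac1{16}\sqrt{pW^2XCm/K}.$$

**Part (b).** Take $p$ from Lemma 11 with range $H$. Let $m=\lfloor(d-2)/3\rfloor$ and $n=\lfloor H/2\rfloor$. There is an absorbing state $\top$ with reward $1$, and there are states $1,\dots,m$ with reward $0$. From $s_0$, move to $\top$ with probability $1-p$, and otherwise to a uniformly chosen $i$.

The cells are the pairs $(h,i)$ with $1\le h\le n$. At a cell, action $\theta_{h,i}$ exits to $\top$ with probability $(1+\Delta)/(2H)$, and other actions do so with probability $1/(2H)$. Otherwise the state stays at $i$, as it also does after step $n$. Here
$$\Delta^2=CmH/(4Kp)\le1 .$$

Playing $\theta$ gives a stochastically largest return, so it is optimal. It visits each $i$ no more often than the behavior policy, and $\top$ at most twice as often. Hence $C(\pi^*)\le C$. A cell has at most $2Kp/(Cm)$ informative visits in expectation, each of divergence at most $\Delta^2/H$. So Lemma 12 applies.

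Fix the data. The return of $\hat\pi$ stochastically dominates the payoff that is $0$ with probability $p$ and $H$ otherwise. By concavity, the difference of their expected utilities at threshold $y$ is nondecreasing in $y$. So the return of $\hat\pi$ has an optimal threshold $y\in[y_p,H]$. For this $y$,
$$J^{\pi^*}-J^{\hat\pi}\ge\mathbb E_{\pi^*}u(R-y)-\mathbb E_{\hat\pi}u(R-y).$$
Under any policy, the chance of never leaving $i$ is at least $1/2$. A wrong action at $(h,i)$ thus lowers the optimal expected utility by at least
$$\frac\Delta{2H}\cdot\frac{u(H-h-y)-u(-y)}2\ge\frac{\Delta W_H(y)}{8H}\ge\frac{\Delta W_H(y_p)}{8H}.$$

Given its random seed, $\hat\pi$ specifies one action at each cell, namely its action along the path that stays at $i$. Each cell is reached with probability at least $p/(2m)$. Sum the losses over the $mn$ cells and apply Lemma 12. The average suboptimality is at least
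$$\frac{np\Delta W_H(y_p)}{64H}=\Omega\Big(\sqrt{pW_H(y_p)^2\,CmH/K}\Big)=\Omega\Big(\sqrt{\mathcal V\,CdH/K}\Big).$$

**Part (c).** Let $m=\lfloor(d-3)/2\rfloor$. The states $1,\dots,m$ have reward $1$, and the absorbing state $\bot$ has reward $0$. From $s_0$, move to a uniformly chosen $i$.

Use one coordinate for $s_0$ and one for the reward, and omit these from the notation. The other basis vectors are $\mathbf f_\bot,\mathbf f_i,\mathbf e_i$. At step $h$, their signed measures are $\delta_\bot$, $\delta_i$ and $\theta_{h,i}\Delta(\delta_i-\delta_\bot)$ respectively. Set
$$\Delta^2=\frac{Hm}{44K},\qquad\zeta^2=\frac\kappa{6H},\qquad q=\zeta\Delta=\sqrt{\frac{\kappa m}{264K}}.$$
Take $K$ large enough that $\Delta\le1/4$ and $q\le1/(4H)$. The state $\bot$ has feature $\mathbf f_\bot$. State $i$ has three ordinary actions $a\in\{0,\pm1\}$ and two probes, with features
$$\phi(i,a)=(1-q)\mathbf f_i+q\mathbf f_\bot+a\zeta\mathbf e_i,\qquad\phi(i,\mathrm{probe}_\pm)=\tfrac12(\mathbf f_i+\mathbf f_\bot)\pm\mathbf e_i.$$
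Action $\theta_{h,i}$ never moves to $\bot$, so $J^{\pi^*}=H$. Every other action moves to $\bot$ with probability at least $q$.

The behavior policy plays each probe with probability $1/(2H)$, and otherwise plays $0$. It avoids $\bot$ throughout with probability at least $1/3$. With $\phi_i=\phi(i,0)$, for $1\le h<H$,
$$\Sigma_h^{\mathrm b}\succeq\frac1{3m}\sum_i\Big(\frac{\phi_i\phi_i^\top}2+\frac{\mathbf e_i\mathbf e_i^\top}H\Big),\qquad\Sigma_h^{\pi^*}\preceq\frac2m\sum_i\big(\phi_i\phi_i^\top+\zeta^2\mathbf e_i\mathbf e_i^\top\big).$$
Hence $\kappa(\pi^*)\le\max\{12,6H\zeta^2\}=\kappa$. Each feature in the behavior support has probability at least $1/(6Hm)$, so $\ell_{\max}\le3Hd$.

Only probes are informative. A cell receives at most $K/(Hm)$ of them in expectation, each of divergence at most $22\Delta^2$. So Lemma 12 applies.

Fix $n<H$. Given the data and the seed, let $N_i$ count the wrong actions of $\hat\pi$ at the cells $(h,i)$ with $h\le n$. Starting from $i$, the return is at most $n$ with probability at least $1-(1-q)^{N_i}\ge qN_i/2$. Let $\hat p\le qn/2$ be the average of $qN_i/2$ over $i$ and the seed.

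For large $K$, monotonicity of the OCE and Lemma 11 give
$$H-J^{\hat\pi}\ge\chi_{H-n}(\hat p)\ge\hat p\,\mathcal B_u(H-n)/4.$$
By Lemma 12, the mean of $\hat p$ is at least $qn/8$. This proves (c). ∎

### B.3 Proof of Proposition 7

For CVaR, a tilt satisfies $\mathbb Ez^2\le1/\alpha$, so $\mathcal X_u(n)\le\alpha^{-n}$. For equality, take zero rewards and two states. Stay in the first state with probability $\alpha$, and otherwise move to the second, which is absorbing. Since $\partial u(0)=[0,1/\alpha]$, we may use tilt $1/\alpha$ for staying and $0$ for leaving. Then $Z$ is a function of the last state, and $\mathbb EZ^2=\alpha^{-n}$.

If $u(t)=t$ on either half-line, the OCE is the mean. Otherwise there are $t_1,t_2>0$, $z_1\in\partial u(-t_1)$ and $z_2\in\partial u(t_2)$ with $z_1>1>z_2$. Choose $p$ with $pz_1+(1-p)z_2=1$.

Divide the chain into blocks of $l=\lceil t_1+t_2\rceil$ steps. Independently in each block, pay $0$ with probability $p$ and a total of $t_1+t_2$ otherwise. The state records the current branch and the number of low outcomes so far. At each branching, the two next values differ by $t_1+t_2$, so $(z_1,z_2)$ is a tilt. The product $Z$ is a function of the last state, and
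$$\mathbb EZ^2=\big(pz_1^2+(1-p)z_2^2\big)^{\lfloor(H-1)/l\rfloor}.$$
The base exceeds $1$ and depends only on $u$. ∎

## Appendix C. Other Supporting Lemmas

**Lemma 13 (Tropp, 2012, Theorem 1.1).** Let $\phi_1,\dots,\phi_m\in\mathbb R^d$ be i.i.d. with second moment $\Sigma$, and suppose $\phi_i^\top\Sigma^\dagger\phi_i\le\ell$ almost surely. Then $\sum_i\phi_i\phi_i^\top\succeq\frac m2\Sigma$ with probability at least $1-de^{-m/(8\ell)}$.

**Lemma 14 (Sion, 1958).** If $f(b,Q)$ is continuous, concave in $b$ and convex in $Q$ on a product of compact convex sets, then $\max_b\min_Qf=\min_Q\max_bf$.
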